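\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{prob*}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\PI}[2]{\langle #1 , #2 \rangle}
\newcommand{\K}[2]{[\,#1 , #2\,]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Admissible Parameters in Random Position]{The Admissible Parameters of an Indefinite Smoothing Problem in Random Position}
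\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an abstract smoothing problem on a complex Hilbert space of finite dimension $n$, whose two quadratic forms are indefinite and in uniformly random relative position. Each form is given an explicit effective dimension. Outside a window of order $\sqrt n$, admissible parameters are likely to exist if these dimensions add up to less than $n$, and unlikely to exist otherwise. The constants are absolute, and the order of the window is optimal. We also locate the interval of admissible parameters, and describe a range in which interpolating splines exist for all data but smoothing splines exist for none.
\end{abstract}

\maketitle

\section{Introduction}

Atteia's abstract splines \cite{Att} were carried over to Krein spaces by Giribet, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM}. Let $T:\HH\to\KK$ and $V:\HH\to\EE$ be bounded operators from a Hilbert space onto two Krein spaces, and let $z_0\in\EE$. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GZ1} related two interpolation problems and a smoothing problem:
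\begin{align}
&\text{minimize } \K{Tx}{Tx} \quad\text{subject to } Vx=z_0; \label{lin}\\
&\text{minimize } \K{Tx}{Tx} \quad\text{subject to } \K{Vx-z_0}{Vx-z_0}=0; \label{quad}\\
&\text{minimize } \K{Tx}{Tx}+\rho\K{Vx-z_0}{Vx-z_0}. \label{smooth}
\end{align}
The last one is bounded below only if $\rho\in\RR$ is \emph{admissible}, which means that $T^\#T+\rho V^\#V$ is positive semidefinite. If $\KK$ and $\EE$ are Hilbert spaces, every $\rho>0$ is admissible. If $V^\#V$ is indefinite, the admissible parameters form a compact interval $[\rho_-,\rho_+]$ when
\begin{equation}\label{hyp}
\K{Tx}{Tx}\geq0\quad\text{on the cone}\quad \mathcal C_V=\{x\in\HH:\K{Vx}{Vx}=0\},
\end{equation}
and there are none otherwise \cite[Prop.~3.1]{GZ1}.

Condition \eqref{hyp} is the standing hypothesis of \cite{GZ1}. The interval and the solvability of these problems were studied further in \cite{GZ2,GZ3,GZ4,Con}. The criteria obtained there involve $T$ and $V$ jointly. They do not say how restrictive \eqref{hyp} is, nor how much more it demands than the solvability of \eqref{lin}. To measure this, we keep both operators and choose their relative position at random.

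\begin{prob*}
Let $\HH$ be complex, of finite dimension $n$, and let $A=T^\#T$ and $B=V^\#V$ be indefinite. For a Haar distributed unitary operator $U$ on $\HH$, decide whether the pair $(T,VU)$ has admissible parameters and, if it does, locate them.
\end{prob*}

We have not found this question in the literature. Its answer depends on one number for each operator:
\[
d_T=\inf_{\substack{u>0\\ I+uA>0}}\tr(I+uA)^{-1},\qquad
d_V=\inf_{\substack{v\in\RR\\ I+vB>0}}\tr(I+vB)^{-1}.
\]
Put $\Delta=d_T+d_V-n$. We prove that, except on an event of probability at most $Ce^{-c\Delta^2/n}$,
\[
\text{admissible parameters exist if } \Delta<0,\qquad\text{and do not exist if } \Delta>0.
\]
The constants $C,c>0$ are absolute, and nothing beyond indefiniteness is assumed about the spectra of $A$ and $B$. This follows from Theorem \ref{main}, which places the whole interval $[\rho_-,\rho_+]$ between two explicit nonrandom intervals. The threshold for \eqref{lin} is different: there $d_V$ is replaced by the smaller number $\dim N(V)$.

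\medskip

The closest earlier result is the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}, see also \cite{MT}. It says that two randomly rotated \emph{convex} cones in $\RR^n$ are likely to share a ray when their statistical dimensions add up to more than $n$, and unlikely to do so otherwise, up to a window of order $\sqrt n$. Condition \eqref{hyp} also asks whether two cones meet, but neither is convex, and the convex hull of each is $\HH$. Our result is a formula of the same kind for these cones.

A second related line of work concerns the spectrum of $A+U^*BU$. Its limit is given by the strong asymptotic freeness theorem of Collins and Male \cite{CM}. Quantitative versions are known for matrices of bounded norm \cite{Par} and at a regular spectral edge \cite{BES}. For a fixed $\rho$, such results approximate the least eigenvalue of the pencil with an additive error measured against the norms of $A$ and $B$. This does not determine its sign when, for instance, the negative eigenvalues of $A$ and $B$ are much smaller than the positive ones. We measure the error in the dimension instead, which makes the estimates uniform in $A$, $B$ and $\rho$. An essential tool is an identity of Collins, Lee and \'Sniady \cite{CLS}.

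\medskip

Section 2 introduces the effective dimension and recalls that identity. Section 3 finds how many random linear constraints make a form positive. Its main step is that each constraint lowers the effective dimension by little more than one on average. Section 4 locates the admissible parameters and shows that the window cannot be narrowed. Section 5 compares the three problems above.

\section{Preliminaries}

From here on $\HH$ is a complex Hilbert space of finite dimension $n$. We write $R(\cdot)$ and $N(\cdot)$ for range and nullspace, and $T^\#$ for the Krein space adjoint, so that $\K{Tx}{Tx}=\PI{T^\#Tx}{x}$. For a selfadjoint operator $X$ on $\HH$, the least eigenvalue is $\lambda(X)$, the compression to a subspace $\W$ is $X_\W$, and $X>0$ means that $X$ is positive definite. We call $X$ \emph{indefinite} if it has eigenvalues of both signs. Scalars are identified with multiples of $I$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

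\subsection{Effective dimension}

For $u\in\RR$, set $\Gamma_X(u)=\tr(I+uX)^{-1}$ if $I+uX>0$, and $\Gamma_X(u)=+\infty$ otherwise. This is a convex function of $u$.

\begin{Def}
The \emph{effective dimension} of $X$ is $d(X)=\inf_{u>0}\Gamma_X(u)\in[0,n]$.
\end{Def}

Thus $d_T=d(A)$ and $d_V=\min\{d(B),d(-B)\}$. If $X\geq0$ then $d(X)=\dim N(X)$. In general $d(X)$ measures the cone $\{x:\PI{Xx}{x}\leq0\}$, as the following dual description shows.

\begin{lema}\label{dual}
Let $X$ be a selfadjoint operator on $\HH$.
\begin{enumerate}
\item If an operator $Y$ on $\HH$ satisfies $R(Y)\subseteq\W$ and $\tr Y^*XY\leq0$, then
\[
d(X_\W)\geq 2\operatorname{Re}\tr Y-\tr Y^*Y.
\]
\item There is $M\geq0$, commuting with $X$, such that $\tr M=\tr M^2=d(X)$ and $\tr XM^2\leq0$.
\end{enumerate}
\end{lema}

\begin{proof}
(1) Let $u>0$ be such that $P=I+uX_\W>0$ on $\W$, and let $\Pi:\HH\to\W$ be the orthogonal projection. In the Hilbert--Schmidt norm,
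\[
0\leq\|P^{1/2}Y-P^{-1/2}\Pi\|_2^2=\tr Y^*Y+u\tr Y^*XY-2\operatorname{Re}\tr Y+\tr P^{-1}.
\]
Drop the second term and take the infimum over $u$.

(2) If $X\geq0$, take the orthogonal projection onto $N(X)$. If $\tr X\leq0$, then $\Gamma_X'(0)\geq0$, so $d(X)=n$ and $M=I$ works. In the remaining case $\Gamma_X$ has its minimum at a critical point $u>0$. For $M=(I+uX)^{-1}$ we get $\tr XM^2=-\Gamma_X'(u)=0$, and $M-M^2=uXM^2$.
\end{proof}

\begin{obs}
If $\EE=\HH$, $V=I$, $\rho=1/u>0$ and $I+uA>0$, the solution to \eqref{smooth} is $(I+uA)^{-1}z_0$. So $\Gamma_A(u)$ is what statisticians call the degrees of freedom of this smoother \cite{HT}. Also, the statistical dimension of a convex cone is the mean of $\max_x(2\operatorname{Re}\PI{x}{g}-\|x\|^2)$, where $x$ runs over the cone and $g$ is Gaussian. By Lemma \ref{dual}, $d(X)$ is obtained by taking $x=Yg$ and imposing $\PI{Xx}{x}\leq0$ only on average.
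\end{obs}

\subsection{Random subspaces}

A standard Gaussian vector $g\in\HH$ is normalized so that, in any orthonormal basis, the variables $|g_i|^2$ are independent and exponential with mean $1$.

A \emph{random flag} $\HH=\W_0\supset\W_1\supset\dots\supset\W_n=\{0\}$ is obtained by choosing each $\W_{j+1}$ uniformly among the hyperplanes of $\W_j$. Then $\W_j$ is uniformly distributed among the subspaces of codimension $j$. We set
\[
\alpha_j(X)=\lambda(X_{\W_{j-1}}),\qquad 1\leq j\leq n.
\]
The next result is \cite[Cor.~3.4]{CLS}, with signs reversed. It is the reason for working with complex scalars.

\begin{prop}\label{corners}
Let $X$ and $X'$ be independent random Hermitian $n\times n$ matrices whose laws are invariant under unitary conjugation. Let $a_k$ and $a'_k$ be the least eigenvalues of their upper left $k\times k$ corners. Then $\lambda(X+X')$ has the same law as $\min_{1\leq k\leq n}(a_k+a'_{n+1-k})$.
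\end{prop}

In particular, if $X$ and $X'$ are fixed and $U$ is Haar distributed, then
\begin{equation}\label{law}
\lambda(X+U^*X'U)\ \overset{\text{law}}{=}\ \min_{1\leq j\leq n}\big(\alpha_j(X)+\alpha'_{n+1-j}(X')\big),
\end{equation}
where $\alpha$ and $\alpha'$ come from two independent random flags.

\section{Positivity on a random subspace}

We first show that substantially fewer than $d(X)$ random linear constraints are unlikely to make $X$ positive. As in the barrier method of \cite{BSS}, we follow the trace of a resolvent through successive changes of rank one. Here the trace is minimized again after each change, so we bound it from below with Lemma \ref{dual}.

Fix $X$ with $d=d(X)\geq1$, and let $M$ be given by Lemma \ref{dual}. Choose an orthonormal basis $e_1,\dots,e_n$ that diagonalizes $X$ and $M$, with $Me_i=\mu_ie_i$. Then $\sum\mu_i=\sum\mu_i^2=d$. For a nonzero $g\in\HH$ put
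\[
w_i=|\PI{g}{e_i}|^2,\qquad Q=\frac1d\sum_{i=1}^n\mu_i^2w_i,\qquad D=d(X)-d(X_{g^\perp}).
\]

To bound $D$, we rotate the rows of $M$ until its range lies in $g^\perp$. This amounts to closing a polygon without changing the lengths of its sides. The idea of doing so by means of a geometric median is taken from \cite{CCRS}.

\begin{lema}\label{cut}
Let $S\subseteq\{1,\dots,n\}$ be such that $\sigma=\sum_{i\in S}\mu_iw_i>0$ and
\[
\eps:=\frac{8}{\sigma}\max_{i\in S}\mu_iw_i+\frac{32\,dQ}{\sigma^2}\max_{i\in S}w_i<\frac12.
\]
Then $D\leq \dfrac{dQ}{(1-\eps)\sigma}$.
\end{lema}

\begin{proof}
After multiplying the $e_i$ by unimodular constants, $g$ has coordinates $\gamma_i=\sqrt{w_i}$. On the ball of radius $\delta=4\sqrt{dQ}/\sigma$ in $\RR^n$, consider
\[
f(y)=\sum_{i\in S}\mu_i\|e_i-\gamma_iy\|+\sum_{i\notin S}\mu_i(1-\gamma_iy_i).
\]
For $i\in S$ we have $2\delta^2w_i\leq\eps$. Hence $\gamma_i\delta<1/2$, and $f$ is smooth on the ball.

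Write $\|e_i-\gamma_iy\|^2=1+t_i$, with $t_i=-2\gamma_iy_i+w_i\|y\|^2$. Since $t_i^2\leq8w_iy_i^2+2w_i^2\delta^2\|y\|^2$, we get $\sum_{i\in S}\mu_it_i^2\leq\eps\sigma\|y\|^2$. The inequality $\sqrt{1+t}\geq1+t/2-t^2/2$ for $t\geq-1$, and the Cauchy--Schwarz inequality, now give
\begin{equation}\label{fbound}
f(y)\geq d-\sqrt{dQ}\,\|y\|+\tfrac12(1-\eps)\sigma\|y\|^2\geq d-\frac{dQ}{2(1-\eps)\sigma}.
\end{equation}
If $\|y\|=\delta$, the middle expression exceeds $d=f(0)$. So $f$ attains its minimum at an interior point $y$.

Define unit vectors by $\theta_i=(e_i-\gamma_iy)/\|e_i-\gamma_iy\|$ for $i\in S$, and $\theta_i=e_i$ for $i\notin S$. The equation $\nabla f(y)=0$ reads
\[
\sum_{i=1}^n\gamma_i\mu_i\theta_i=0.
\]
Therefore the matrix $Y$ with rows $\mu_i\theta_i$ has its range in $g^\perp$, and
\[
\tr Y=\sum_i\mu_i\PI{\theta_i}{e_i}=\sum_i\mu_i\PI{\theta_i}{e_i-\gamma_iy}=f(y).
\]
The rows of $Y$ and $M$ have the same norms and $X$ is diagonal, so $\tr Y^*Y=d$ and $\tr Y^*XY=\tr XM^2\leq0$. Lemma \ref{dual} yields $d(X_{g^\perp})\geq2f(y)-d$, and \eqref{fbound} completes the proof.
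\end{proof}

\begin{lema}\label{mgf}
There are absolute constants $c_1,C_1>0$ such that, if $d\geq1$ and $g$ is a standard Gaussian vector, then
\[
\Ex\,e^{tD}\leq\exp\Big(t+\frac{C_1t}{\sqrt d}+C_1t^2\Big)\qquad\text{for } 0\leq t\leq c_1.
\]
\end{lema}

\begin{proof}
Since $Q$ is a convex combination of the $w_i$, we have $\Ex Q=1$, $\Ex Q^2\leq2$ and $\Ex e^{Q/2}\leq2$. We apply Lemma \ref{cut} twice, first to control the tail of $D$ and then to control its mean.

Take $S_0=\{i:\mu_i\leq2,\ w_i\leq2\}$, with corresponding sum $\sigma_0$. As $\sum_{\mu_i>2}\mu_i\leq\frac12\sum\mu_i^2=d/2$, we have $\Ex\sigma_0\geq(1-3e^{-2})d/2\geq d/4$. Independent nonnegative variables $Z_i$ satisfy
\[
\PP\Big(\sum Z_i\leq\sum\Ex Z_i-a\Big)\leq\exp\Big(-\frac{a^2}{2\sum\Ex Z_i^2}\Big),\qquad a>0,
\]
by Markov's inequality and the bound $e^{-x}\leq1-x+x^2/2$ for $x\geq0$. The second moments of the summands of $\sigma_0$ add up to at most $2d$. Hence the event $G=\{\sigma_0\geq d/8\}$ has probability at least $1-e^{-d/256}$.

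On $G$ we have $\eps\leq(256+4096Q)/d$. If this bound is less than $1/2$, then $D\leq16Q$ by Lemma \ref{cut}. Otherwise $D\leq d\leq512+8192Q$. In both cases $D_+=\max\{D,0\}$ satisfies
\begin{equation}\label{crude}
D_+\leq C(1+Q)\quad\text{on } G.
\end{equation}

Next take $S_1=\{i:w_i\leq\sqrt d\}$, with corresponding sum $\sigma_1$, and put
\[
\xi=\frac1d\Big(|\sigma_1-d|+\max_i\mu_iw_i+\sqrt d\,Q\Big).
\]
We have $0\leq d-\Ex\sigma_1\leq2\sqrt d$, $\operatorname{Var}\sigma_1\leq2d$ and $\Ex\max_i(\mu_iw_i)^2\leq2d$. Thus $\Ex\xi^2\leq C/d$. If $\xi\leq1/100$, then $\sigma_1\geq(1-\xi)d$ and $\eps\leq41\xi$, so Lemma \ref{cut} gives $D\leq Q(1+C\xi)$. Using \eqref{crude} when $\xi>1/100$, we obtain $D_+\leq Q+C(1+Q)\xi$ on all of $G$. By the Cauchy--Schwarz inequality,
\[
\Ex(D_+1_G)\leq1+C/\sqrt d.
\]

Finally, use $e^{tD}\leq1+tD_++t^2D_+^2e^{tD_+}$ on $G$, and $e^{tD}\leq1+tde^{td}$ on its complement. If $t\leq c_1$ with $c_1$ small enough, then $\Ex(D_+^2e^{tD_+}1_G)\leq C$ by \eqref{crude}, and $de^{td-d/256}\leq C/\sqrt d$. Hence $\Ex e^{tD}\leq1+t+Ct/\sqrt d+Ct^2$.
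\end{proof}

\begin{prop}\label{few}
Let $X$ be selfadjoint, let $h>0$, and let $m$ be an integer with $0\leq m\leq d(X)-h$. Then
\[
\PP(X_{\W_m}>0)\leq Ce^{-ch^2/n}.
\]
\end{prop}

\begin{proof}
Put $d_j=d(X_{\W_j})$. Let $\tau$ be the first $j<m$ with $d_j<m+1-j$, or $\tau=m$ if there is none. For $j<\tau$ we have $d_j\geq m+1-j$, so Lemma \ref{mgf} applies to $X_{\W_j}$, conditionally on $\W_0,\dots,\W_j$. Hence, for $0\leq t\leq c_1$, the process
\[
\exp\Big(t(d_0-d_j-j)-C_1t\sum_{i=0}^{j-1}(m+1-i)^{-1/2}-C_1t^2j\Big),
\]
stopped at $\tau$, is a supermartingale. Therefore
\[
\Ex\,e^{t(d_0-d_\tau-\tau)}\leq\exp(2C_1t\sqrt n+C_1t^2n)\leq C\exp(2C_1t^2n).
\]
If $X_{\W_m}>0$, then $d_m=0$. In that case $d_\tau<m+1-\tau$, whether $\tau<m$ or $\tau=m$, and so $d_0-d_\tau-\tau>h-1$. By Markov's inequality this has probability at most $C\exp(-th+2C_1t^2n)$. Since $h\leq n$, we may take $t=\min\{c_1,1/(4C_1)\}\,h/n$.
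\end{proof}

We also need a lower bound along the whole flag. For a single $j$, it is an estimate on sections of an ellipsoid of the kind given by Gordon's theorem \cite{Gor}. Proposition \ref{corners}, with one matrix of rank one, handles all $j$ at once.

\begin{prop}\label{many}
Let $P>0$, $r=1/\tr P^{-1}$ and $h>0$. With probability at least $1-2e^{-h^2/(2n)}$,
\[
\alpha_j(P)\geq(j-3h)r\qquad\text{for every } j=1,\dots,n.
\]
\end{prop}

\begin{proof}
By homogeneity, assume that $r=1$. Let $g$ be a standard Gaussian vector independent of $U$ and of the flag. Put $s_j=|g_1|^2+\dots+|g_j|^2$, $z=1+h/n$ and $Z=\PI{(P+h)^{-1}g}{g}$. Applying Proposition \ref{corners} to $U^*(P+h)U$ and $-gg^*/z$, we get
\[
\PP\big(\alpha_j(P)+h\geq s_j/z\ \text{ for all } j\big)=\PP\big(P+h\geq gg^*/z\big)=\PP(Z\leq z).
\]
If $p_i$ are the eigenvalues of $P$, then $\Ex e^{hZ}=\prod_i(1+h/p_i)\leq e^h$. Thus $\PP(Z>z)\leq e^{-h^2/n}$.

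Also, $\Ex e^{t(1-|g_1|^2)}=e^t/(1+t)\leq e^{t^2/2}$ for $t\geq0$. By Doob's maximal inequality with $t=h/n$, we have $s_j\geq j-h$ for all $j$ with probability at least $1-e^{-h^2/(2n)}$. When both families of inequalities hold,
\[
\alpha_j(P)+h\geq(j-h)_+/z\geq(j-h)_+(1-h/n)\geq j-2h. \qedhere
\]
\end{proof}

\section{The interval of admissible parameters}

In the rest of the paper $T:\HH\to\KK$ and $V:\HH\to\EE$ are surjective, $A=T^\#T$ and $B=V^\#V$ are indefinite, and $U$ is Haar distributed. Adapting the notation of \cite{GZ2}, set
\[
I_\geq(U)=\{\rho\in\RR:A+\rho U^*BU\geq0\},\qquad I_>(U)=\{\rho\in\RR:A+\rho U^*BU>0\}.
\]
Both sets are convex, and the first consists of the admissible parameters of $(T,VU)$. We compare them with the nonrandom sets
\begin{equation}\label{Jk}
J_k=\left\{\frac{v\,\Gamma_B(v)}{u\,\Gamma_A(u)}\ :\ u>0,\ v\in\RR,\ \Gamma_A(u)+\Gamma_B(v)<k\right\},\qquad k\in[0,2n].
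\end{equation}
Clearly $J_k\neq\varnothing$ if and only if $d_T+d_V<k$.

There is another description of $J_k$. For a selfadjoint $X$ and $r>0$, let $s_X(r)$ be the unique $s>-\lambda(X)$ such that $\tr(X+s)^{-1}=1/r$. For selfadjoint $X$ and $X'$, define
\[
\Lambda_k(X,X')=\sup_{r>0}\big(kr-s_X(r)-s_{X'}(r)\big),\qquad k\in[0,2n].
\]
For $k=n$ this is the expression that Voiculescu's $R$-transform \cite{Voi} gives for the left edge of a free convolution. No free probability is used below.

\begin{lema}\label{Lambda}
The number $\Lambda_k(X,X')$ is finite, and the following hold:
\begin{enumerate}
\item it is convex and nondecreasing in $k$, with $\Lambda_0(X,X')=\lambda(X)+\lambda(X')$;
\item it is continuous, positively homogeneous and concave in $(X,X')$;
\item $J_k=\{\rho\in\RR:\Lambda_k(A,\rho B)>0\}$. In particular, $J_k$ is an open interval.
\end{enumerate}
\end{lema}

\begin{proof}
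The inequality between the arithmetic and harmonic means gives $s_X(r)\geq nr-\frac1n\tr X$. So $\Lambda_k$ is finite for $k\leq2n$.

(1) It is a supremum of increasing affine functions of $k$, and $s_X(r)$ decreases to $-\lambda(X)$ as $r\to0$.

(2) Continuity and homogeneity follow from $|s_X(r)-s_{\widetilde X}(r)|\leq\|X-\widetilde X\|$ and $s_{tX}(tr)=ts_X(r)$. For $P>0$ we have $1/\tr P^{-1}=\min\{\tr Y^*PY:\tr Y=1\}$, which is superadditive in $P$. Hence $s_{X+\widetilde X}(r+\tilde r)\leq s_X(r)+s_{\widetilde X}(\tilde r)$. So $\Lambda_k$ is superadditive, and therefore concave.

(3) Suppose that $kr>s+s'$, where $s=s_A(r)$ and $s'=s_{\rho B}(r)$. Both $s$ and $s'$ are positive, because $A$ and $B$ are indefinite. For $u=1/s$ and $v=\rho/s'$ we get $\Gamma_A(u)=s/r$ and $\Gamma_B(v)=s'/r$, so $\rho\in J_k$. Conversely, let $u$ and $v$ represent $\rho$ in \eqref{Jk}, and put $r=1/(u\Gamma_A(u))$. Then $s_A(r)=r\Gamma_A(u)$ and $s_{\rho B}(r)=r\Gamma_B(v)$, so $\Lambda_k(A,\rho B)>0$.
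\end{proof}

The results of Section 3 now deal with one parameter at a time.

\begin{prop}\label{fixed}
Let $X$ and $X'$ be selfadjoint, and let $0<h<n$. With probability at least $1-Ce^{-ch^2/n}$,
\[
\Lambda_{n-h}(X,X')\leq\lambda(X+U^*X'U)\leq\Lambda_{n+h}(X,X').
\]
\end{prop}

\begin{proof}
For $r>0$, write $s=s_X(r)$ and $P=X+s$. Primes indicate the corresponding objects for $X'$.

Apply Proposition \ref{many} to $P$ and $P'$, with $h/6$ in place of $h$. By \eqref{law},
\[
\PP\big(\lambda(X+U^*X'U)\geq(n-h)r-s-s'\big)\geq1-4e^{-h^2/(72n)}.
\]
The right side does not depend on $r$, and the lower bound follows along a maximizing sequence.

For the upper bound, let $\ell$ and $\ell'$ be the multiplicities of $\lambda(X)$ and $\lambda(X')$. If $\ell+\ell'>n$, the lowest eigenspaces of $X$ and $U^*X'U$ always intersect nontrivially. Then $\lambda(X+U^*X'U)=\Lambda_0\leq\Lambda_{n+h}$.

Assume that $\ell+\ell'\leq n$. The number $\kappa=(\tr P^{-1})^2/\tr P^{-2}\leq n$ depends continuously on $r$. It tends to $\ell$ as $r\to0$, and to $n$ as $r\to\infty$. So we can fix $r$ such that $\kappa+\kappa'=n+h$. Put $x=\kappa r-s$ and $Y=\kappa rP^{-1}$. Since $\tr P^{-1}=1/r$, $\tr P^{-2}=1/(\kappa r^2)$ and $X-x=P-\kappa r$, we have
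\[
\tr Y=\tr Y^2=\kappa,\qquad \tr Y(X-x)Y=0.
\]
Lemma \ref{dual} gives $d(X-x)\geq\kappa$, and likewise $d(X'-x')\geq\kappa'$.

As $h\leq\kappa\leq n$, the integer $j=\lceil\kappa-h/2\rceil$ lies in $[1,n]$. It satisfies $j-1\leq\kappa-h/2$ and $n-j\leq\kappa'-h/2$. By Proposition \ref{few}, with probability at least $1-Ce^{-ch^2/n}$ we have $\alpha_j(X)\leq x$ and $\alpha'_{n+1-j}(X')\leq x'$. Since $x+x'=(n+h)r-s-s'\leq\Lambda_{n+h}$, the upper bound follows from \eqref{law}.
\end{proof}

It remains to exclude a continuum of parameters at once. A union bound over a grid would widen the window by a logarithmic factor. By convexity, four test points are enough for each interval.

\begin{lema}\label{four}
Let $\phi$ be a random continuous convex function on a compact interval $\Theta$, and let $y:\Theta\to(0,\infty)$ be continuous and nonrandom. Assume that, for each $\theta\in\Theta$, the inequalities $y(\theta)\leq\phi(\theta)\leq\frac43y(\theta)$ hold with probability at least $1-p$. Then $\phi>0$ on all of $\Theta$ with probability at least $1-4p$.
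\end{lema}

\begin{proof}
Let $y_*=y(\theta_*)$ be the minimum of $y$. Let $[\theta_1,\theta_2]$ be the component of $\{y\leq\frac43y_*\}$ that contains $\theta_*$, and let $\theta_0$ be its midpoint. Suppose that the inequalities hold at $\theta_*,\theta_0,\theta_1$ and $\theta_2$. By convexity $\phi\leq\frac{16}9y_*$ on $[\theta_1,\theta_2]$. Hence, on this interval,
\[
\phi(\theta)\geq2\phi(\theta_0)-\phi(2\theta_0-\theta)\geq\tfrac29y_*>0.
\]
If $\theta_2$ is not the right endpoint of $\Theta$, then $y(\theta_2)=\frac43y_*$. It follows that $\theta_2>\theta_*$ and $\phi(\theta_2)\geq\phi(\theta_*)$, so $\phi$ is nondecreasing to the right of $\theta_2$. The same argument applies to the left of $\theta_1$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
There are absolute constants $C,c>0$ with the following property. Let $\HH$ be complex of dimension $n$, let $T^\#T$ and $V^\#V$ be indefinite, and let $U$ be Haar distributed. If $0<h<n$ then, with probability at least $1-Ce^{-ch^2/n}$,
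\[
J_{n-h}\subseteq I_>(U)\subseteq I_\geq(U)\subseteq J_{n+h}.
\]
\end{thm}

\begin{proof}
Let $[\rho_1,\rho_2]\subseteq J_{n-h}$. By Lemma \ref{Lambda} and Proposition \ref{fixed}, both endpoints belong to $I_>(U)$ with probability at least $1-Ce^{-ch^2/n}$, and then so does the whole interval. Exhausting $J_{n-h}$ by an increasing sequence of compact intervals gives the first inclusion.

For the last inclusion, define on $[0,1]$
\[
\phi(\theta)=-\lambda\big((1-\theta)A+\theta U^*BU\big),\qquad y_k(\theta)=-\Lambda_k\big((1-\theta)A,\theta B\big).
\]
These functions are continuous and convex in $\theta$, and $y_k(\theta)$ is concave in $k$. Moreover $y_0>0$, because $\lambda(A)$ and $\lambda(B)$ are negative.

The set $\{y_{n+h}\geq0\}$ is a union of at most two compact intervals. Let $\Theta$ be one of them, and put $\eta=h/7$, so that $n+\eta=\frac34(n-\eta)+\frac14(n+h)$. Concavity in $k$ shows that, on $\Theta$,
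\[
y_{n+\eta}\geq\frac34\,y_{n-\eta}\qquad\text{and}\qquad y_{n+\eta}\geq\frac{6\eta}{n+h}\,y_0>0.
\]
By Proposition \ref{fixed}, at each point of $\Theta$ we have
\[
y_{n+\eta}\leq\phi\leq y_{n-\eta}\leq\tfrac43\,y_{n+\eta}
\]
with probability at least $1-Ce^{-ch^2/n}$. Lemma \ref{four} then shows that $\phi>0$ on all of $\{y_{n+h}\geq0\}$, with a probability bound of the same form.

If $\rho\geq0$ and $\rho\notin J_{n+h}$, then $\theta=\rho/(1+\rho)$ belongs to this set, by Lemma \ref{Lambda}. So, on the event just described, no such $\rho$ is admissible. Negative parameters are treated by replacing $B$ with $-B$.
\end{proof}

\begin{cor}\label{threshold}
Under the hypotheses of Theorem \ref{main}, let $\Delta=d_T+d_V-n$.
\begin{enumerate}
\item If $\Delta<0$, then $\PP(I_>(U)\neq\varnothing)\geq1-Ce^{-c\Delta^2/n}$.
\item If $\Delta>0$, then $\PP(I_\geq(U)\neq\varnothing)\leq Ce^{-c\Delta^2/n}$.
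\end{enumerate}
\end{cor}

\begin{proof}
Take $h=|\Delta|/2<n$. In the first case $J_{n-h}\neq\varnothing$, and in the second $J_{n+h}=\varnothing$.
\end{proof}

\begin{exa}\label{two}
Suppose that the nonzero eigenvalues of $X$ are $1$ and $-\beta<0$, with multiplicities $p$ and $q$. The Cauchy--Schwarz inequality and the identity $\beta(1+u)+(1-\beta u)=1+\beta$ give
\[
\min_{u\in\RR}\Gamma_X(u)=\dim N(X)+\frac{(\sqrt{p\beta}+\sqrt q)^2}{1+\beta}.
\]
If $p\geq q\beta$, the minimum is attained at some $u\geq0$, so it equals $d(X)$.
\end{exa}

The next example shows that the window in Corollary \ref{threshold} has the right order.

\begin{exa}
Fix $t>0$ and, for $n>t^2+2$, define $\varphi\in(0,\pi/4)$ by $\cos2\varphi=t/\sqrt n$. Take a unit vector $a$, and $T=V$ such that $A=B=I-aa^*/\cos^2\varphi$. Example \ref{two}, with $\beta=\tan^2\varphi$, gives $d_T=d_V=(\sqrt{n-1}\sin\varphi+\cos\varphi)^2$. Hence
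\[
\Delta=2\sqrt{n-1}\,\sin2\varphi-(n-2)\cos2\varphi=(2-t+o(1))\sqrt n.
\]
Give the projective space the distance $\arccos|\PI{x}{y}|$, for unit vectors $x$ and $y$. The vectors with $\K{Tx}{Tx}<0$ form the open ball of radius $\varphi$ around $a$, and $\mathcal C_{VU}$ is the sphere of radius $\varphi$ around $U^*a$. When the centers are distinct, these sets are disjoint if and only if the centers are at least $2\varphi$ apart. By criterion \eqref{hyp},
\[
\PP(I_\geq(U)\neq\varnothing)=\PP\big(|\PI{Ua}{a}|^2\leq t^2/n\big)=1-(1-t^2/n)^{n-1}\longrightarrow1-e^{-t^2}.
\]
The choices $t=1$ and $t=3$ show that $\sqrt n$ cannot be replaced by $o(\sqrt n)$ on either side of the threshold. Large values of $t$ show that the Gaussian decay in Corollary \ref{threshold}(1) is optimal, apart from the constants.
\end{exa}

\section{Relationship with the interpolation problems}

Problem \eqref{lin} depends on the sign of $A$ on the subspace $N(V)$, rather than on the cone $\mathcal C_V$. The subspace $N(VU)=U^*N(V)$ is uniformly distributed and has codimension $\dim\EE$, so Section 3 applies to it.

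\begin{prop}\label{interp}
Let $h>0$. Each of the following holds with probability at least $1-Ce^{-ch^2/n}$:
\begin{enumerate}
\item if $\dim\EE\geq d_T+h$, then $\K{Tx}{Tx}>0$ for every nonzero $x\in N(VU)$;
\item if $\dim\EE\leq d_T-h$, then $\K{Tx}{Tx}<0$ for some $x\in N(VU)$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $m=\dim\EE$, and identify $N(VU)$ with $\W_m$.

(1) We may assume that $m<n$. Choose $u>0$ with $\Gamma_A(u)\leq d_T+h/4$. Apply Proposition \ref{many} to $I+uA$, with $h/4$ in place of $h$. With the required probability,
\[
1+u\,\alpha_{m+1}(A)\geq\frac{m+1-3h/4}{\Gamma_A(u)}>1.
\]

(2) Let $0<\eps<a:=-\lambda(A)$. If $u>0$ and $\Gamma_{A+\eps}(u)$ is finite, then $u<1/(a-\eps)$, and
\[
\Gamma_{A+\eps}(u)=\frac1{1+u\eps}\,\Gamma_A\Big(\frac u{1+u\eps}\Big)\geq\Big(1-\frac\eps a\Big)d_T.
\]
Thus $d(A+\eps)\geq m+h/2$ for small $\eps$. Since $A_{\W_m}\geq0$ implies $(A+\eps)_{\W_m}>0$, the claim follows from Proposition \ref{few}.
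\end{proof}

The thresholds in Proposition \ref{interp} and Corollary \ref{threshold} differ by
\[
\nu_V:=d_V-\dim N(V)=\min_{I+vB>0}\ \sum_i\frac1{1+vb_i}>0,
\]
where the $b_i$ are the nonzero eigenvalues of $B$, repeated according to multiplicity. This number does not depend on $T$. It separates the following three regimes.

\begin{thm}\label{three}
Let $\HH$, $T$, $V$ and $U$ be as in Theorem \ref{main}, with $V$ surjective, and let $h>0$. Consider \eqref{lin}, \eqref{quad} and \eqref{smooth} for the pair $(T,VU)$. In each of the following cases, with probability at least $1-Ce^{-ch^2/n}$, the conclusion holds for all $z_0\in\EE$ simultaneously.
\begin{enumerate}
\item If $\dim\EE\leq d_T-h$, then the three problems are unbounded below, for every $\rho\in\RR$.
\item If $d_T+h\leq\dim\EE\leq d_T+\nu_V-h$, then \eqref{lin} has a unique solution, whereas \eqref{quad} and \eqref{smooth} are unbounded below, for every $\rho\in\RR$.
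\item If $\dim\EE\geq d_T+\nu_V+h$, then the three problems have solutions, for every $\rho$ in the nonempty interval $J_{n-h/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Note that $\Delta=d_T+\nu_V-\dim\EE$. Given $z_0$, choose $x_0$ with $VUx_0=z_0$.

In cases (1) and (2) we have $\Delta\geq h$. By Corollary \ref{threshold}, we may assume that $I_\geq(U)=\varnothing$. Then, for every $\rho$, the quadratic part of \eqref{smooth} takes a negative value, and \eqref{smooth} is unbounded below. Also \eqref{hyp} fails, so there is $x\in\mathcal C_{VU}$ with $\K{Tx}{Tx}<0$. The line $x_0+\RR x$ is feasible for \eqref{quad}, and the objective is unbounded below on it. The feasible set of \eqref{lin} is $x_0+N(VU)$, so the assertions about \eqref{lin} follow from Proposition \ref{interp}.

In case (3) we have $\Delta\leq-h$, so $J_{n-h/2}\neq\varnothing$. By Theorem \ref{main}, we may assume that $J_{n-h/2}\subseteq I_>(U)$. For $\rho$ in this interval the functional in \eqref{smooth} is coercive, so it attains its minimum on every nonempty closed set. It agrees with $\K{Tx}{Tx}$ on the feasible sets of \eqref{lin} and \eqref{quad}, which are closed and contain $x_0$.
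\end{proof}

In the third regime, every interpolating spline is a smoothing spline for suitable data, and conversely, by \cite[Prop.~4.8]{GZ1}. In the second regime there is an interpolating spline for each datum, but no smoothing spline for any datum or parameter.

The second regime can be wide even if $\EE$ has a single negative square. Let $m=\dim\EE$, and let the nonzero eigenvalues of $V^\#V$ be $1,\dots,1,-1$. Example \ref{two} gives
\[
\nu_V=\frac m2+\sqrt{m-1}.
\]
Up to terms of order $\sqrt n$, interpolation then requires $m>d_T$, whereas smoothing requires $m>2d_T$.

\end{document}
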